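# How Much Do Time-Varying Links Worsen the Bias of Federated Averaging? A Sharp Power Law in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) is biased when clients reach the server with unequal probabilities. Xiang et al. computed this bias for fixed probabilities on a quadratic example. They remarked, without proof, that time variation makes it worse. We determine how much worse.

Let the local objectives be smooth and convex, with condition number $\kappa$ and heterogeneity gap $\Gamma$, and let all link probabilities lie in $[c,1]$. With many clients and small learning rates, fixed probabilities leave an excess loss of at most about $(1/c-1)\Gamma$, whatever $\kappa$ is. We show that under arbitrary dynamics the worst-case excess loss is

$$\Gamma\,\kappa^{\frac{1-c}{1+c}+o(1)}\qquad\text{for every }c\in(0,1).$$

Thus links that fail at most one percent of the time can amplify the bias by an unbounded factor, even when the learning rate decays. The effect already occurs in linear regression, where the exponent is $\Theta((1-c)^2)$. Postponing the broadcast reduces the exponent to one that vanishes with the learning rate.

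## 1 Introduction

In federated learning, a server trains a model by averaging the local updates of many clients [2]. Communication is often unreliable. Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] model this by letting the uplink of client $i$ work in round $t$ with an unknown probability $p_i^t\ge c$, which may change arbitrarily over time. They propose FedPBC, an algorithm that postpones the broadcast of the global model.

Their motivation is the bias of FedAvg. They compute it for time-invariant probabilities, and end that computation with the remark that time variation can only aggravate it [1, Section 4]. This suggests a question.

> *Can links that vary within $[c,1]$ bias FedAvg more than the worst fixed links in $[c,1]$, and if so, by how much?*

One might expect little difference. In each round, FedAvg descends a reweighted objective. For nonnegative losses, all these objectives are within a constant factor of the true one, and so are their minimum values. Nevertheless, we show that descending them in succession can raise the true loss by a power of the condition number.

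**Contributions.** Write $\nu=(1-c)/(1+c)$.

- We show that time variation cannot exceed the worst fixed bias in the example of [1], but can exceed it by an unbounded factor in linear regression (Proposition 2).
- We prove that the exact exponent for smooth convex objectives is $\nu$ (Theorems 1 and 2). The lower bound uses $O(\log\kappa)$ clients and dimensions. It holds for any number of local steps and for arbitrarily small learning rates.
- For quadratic objectives, we place the exponent between $\nu^2/33$ and $\big(\frac{1-\sqrt c}{1+\sqrt c}\big)^2\le\nu^2$ (Corollary 1). For FedPBC, the exponent is at most proportional to the learning rate (Corollary 2).

## 2 Related Work

We first review participation bias, and then the techniques on which our proofs draw.

### 2.1 Participation Bias

**Time-invariant probabilities.** In this case FedAvg optimizes a reweighted objective [3]. Its limit on isotropic quadratics is computed in [1, Proposition 1].

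**Time-varying probabilities.** Most work seeks to eliminate the bias, either by assuming balanced participation [4] or by changing the algorithm [1, 5, 6, 9]. The follow-ups [5, 6] demonstrate the additional harm of time variation experimentally, and [5] notes the difficulty of describing it analytically.

The closest bound we know is due to Cho, Wang and Joshi [7, Theorem 3.1]. They allow client selection to depend on the current model, and obtain the residual error $\frac83\kappa\Gamma(\tilde\rho/\bar\rho-1)$, where $\tilde\rho/\bar\rho$ measures selection skew. This is linear in $\kappa$. In the link model of [1], we show that the correct power is $\nu$. We know of no earlier lower bound that separates varying links from the worst fixed links.

### 2.2 Last-Iterate Analysis

Building on Zamani and Glineur [10], Attia et al. [11] and Garrigos et al. [12] bound the last iterate of SGD with unbiased sampling. Their bounds lose a power of the horizon whose exponent vanishes with the learning rate. One intermediate bound in [11] has the exponent $(1-\theta)/(1+\theta)$ with $\theta=1-\eta L$. Grimmer and Shen [13] and Condat and Richtárik [14] use a Moreau envelope with a shrinking parameter as a potential. Our general upper bound adapts these ideas to biased sampling.

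Our main contributions are the lower bounds and the smaller exponent for quadratics. Harvey et al. [15] proved logarithmic last-iterate lower bounds for nonsmooth objectives. Specifying a hard instance through a Gram matrix is standard in performance estimation [16]. Our regression example is modeled on Riesz products, and Lemma 5 is a discrete version of a classical Moreau–Yosida estimate [17].

## 3 Problem Formulation

There are $m\ge2$ clients, who minimize $F=\frac1m\sum_iF_i$ over $\mathbb R^d$. Each $F_i$ is $L$-smooth, $F$ is $\mu$-strongly convex with minimum $F^\star=F(x^\star)$, and $\kappa=L/\mu$. As in [7, 8], heterogeneity is measured by

$$\Gamma=F^\star-\frac1m\sum_i\inf F_i .$$

Fix $c\in(0,1)$. Client $i$ belongs to the active set $\mathcal A^t$ with probability $p_i^t\in[c,1]$, independently across clients and rounds. The array $(p_i^t)$ is deterministic and otherwise arbitrary.

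As in the case study of [1], gradients are exact. Let $\Phi_i^t$ be the map that performs $s$ gradient steps on $F_i$ with learning rate $\eta_t$. FedAvg sets

$$x^{t+1}=\frac1{|\mathcal A^t|}\sum_{i\in\mathcal A^t}\Phi_i^t(x^t),$$

and $x^{t+1}=x^t$ if $\mathcal A^t=\emptyset$. Throughout, the learning rates are deterministic and satisfy

$$0<\delta_t:=s\eta_t\le\delta\le\frac{c}{12L},\qquad\sum_t\delta_t=\infty. \tag{1}$$

We study

$$\mathrm{Bias}=\limsup_{t\to\infty}\mathbb E F(x^t)-F^\star .$$

Our lower bounds hold even for the smaller quantity $F(\mathbb Ex^t)$, so they are not caused by variance.

**Notations.** $\mathbb E_t$ denotes expectation given the links before round $t$. The effective weight of client $i$ is $w_i^t=\mathbb E[\mathbf 1\{i\in\mathcal A^t\}/|\mathcal A^t|]$, with $0/0=0$. Put

$$\varepsilon_m=\frac1{\max\{2,(m-2)c\}},\qquad\theta=c(1-\varepsilon_m)(1-2\delta L).$$

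Then $\theta\ge5c/12$, and $\theta\to c$ as $m\to\infty$ and $\delta L\to0$.

**Proposition 1.** *For all $i,j,t$, we have $w_i^t\ge c(1-\varepsilon_m)w_j^t$. Conversely, let $J$ be a nonempty set of clients with probability $1$. The other clients can be given a common probability in $[c,1]$ that makes their weights exactly $c$ times the weights in $J$.*

We say that such a round *favors* $J$. Its weights sum to one.

## 4 A Case Study on Linear Regression

The example of [1] is $F_i(x)=\frac12\|x-u_i\|^2$. For fixed probabilities $p$, the limit of $\mathbb Ex^t$ is $\hat x(p)=\sum_iw_iu_i/\sum_iw_i$. For varying probabilities,

$$\mathbb Ex^{t+1}=(1-a_t)\,\mathbb Ex^t+a_t\,\hat x(p^t),\qquad a_t=\big(1-(1-\eta_t)^s\big)\sum_iw_i^t .$$

Convexity gives $\limsup F(\mathbb Ex^t)\le\sup_pF(\hat x(p))$. In this example, then, no dynamics are worse than the worst fixed links. The picture changes when the clients have different Hessians.

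Index $m=2^n$ clients by $\xi\in\{\pm1\}^n$, and index the coordinates of $x$ by the nonempty sets $S\subseteq\{1,\dots,n\}$. Let $\lambda=200$ and $\xi^S=\prod_{j\in S}\xi_j$. Each client holds one regression sample:

$$F_\xi(x)=\frac12\Big(1+\sum_S\lambda^{(\max S)/2}\,\xi^Sx_S\Big)^2. \tag{2}$$

Here $x^\star=0$, $F^\star=\Gamma=\frac12$, $\mu=\lambda$, and $L=\sum_{k=1}^n2^{k-1}\lambda^k$. In particular, $\kappa\le400^n$.

**Proposition 2.** *For (2), every $s$, every $x^0$ and all learning rates satisfying (1), there are probabilities $p_i^t\in[c,1]$ such that*

$$\limsup_t F(\mathbb Ex^t)\ \ge\ (1+\nu^2/5)^n\,\Gamma\ \ge\ 400^{n\nu^2/33}\,\Gamma .$$

The schedule favors $\{\xi:\xi_k=1\}$ for $k=1,\dots,n$, in stages of geometrically decreasing length. Each stage multiplies the loss by a constant and ends before the earlier increases have relaxed.

## 5 Construction: Links That Improve One at a Time

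We now describe the instance that attains the exponent $\nu$. Its loss is carried mostly by clients with poor links. When one of these links improves, FedAvg lowers that client's loss and accepts a larger increase on the remaining, underweighted clients.

**Parameters.** Fix $0<\beta<\nu$. For $q,\epsilon\in(0,1)$ and $\lambda\in(1,2)$, set

$$r=\lambda^\beta,\quad\sigma=(\lambda r)^{-1/2},\quad a=(1-c)(r-q),\quad b=(1+\epsilon)(r-1).$$

We require

$$a\,\frac{1+\sigma q}{1-\sigma q}>b\,\frac{1+\sigma}{1-\sigma},\qquad\frac{aq}{\lambda-q}>\frac b{\lambda-1}. \tag{3}$$

As $\lambda\downarrow1$, these conditions become

$$(1-c)(1+q)>(1+\epsilon)\frac{4\beta}{1+\beta},\qquad(1-c)q>(1+\epsilon)\beta .$$

At $q=1$ and $\epsilon=0$, the first is equivalent to $\beta<\nu$, and the second follows from it. We can therefore fix $q$, $\epsilon$ and then $\lambda$ so that (3) holds. Below, $C$ denotes positive constants that depend only on these choices and on $c,\beta$.

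**Losses.** There are $m=n+2$ clients, numbered $0,\dots,n+1$. Client $i$ will have loss $\phi_i(j)$ at vertex $j\in\{0,\dots,n\}$ of a simplex, where

$$\phi_0(j)=\epsilon r^j,\qquad\phi_{n+1}(j)=q^{n-j}r^j,$$

$$\phi_i(j)=(1-q)q^{i-j-1}r^j\,\mathbf 1\{j<i\}\quad(1\le i\le n).$$

Stage $k\in\{1,\dots,n\}$ favors $\{0,\dots,k\}$. Its relative weights are $\omega_i^k=1$ for $i\le k$ and $\omega_i^k=c$ otherwise. Stage $0$ is a *reset*, in which all links work and $\omega_i^0=1$.

Let $B_k(j)=\sum_i\omega_i^k\phi_i(j)$. Summing geometric series gives $B_0(j)=(1+\epsilon)r^j$ and, for $k\ge1$,

$$B_k(j)=\begin{cases}r^j\big(1+\epsilon-(1-c)q^{k-j}\big),&j\le k,\\(c+\epsilon)r^j,&j\ge k.\end{cases}$$

**Geometry.** Choose $\Delta_1,\dots,\Delta_n\in\mathbb R^n$ such that, for $j\le k$,

$$\langle\Delta_k,\Delta_j\rangle=\lambda^{-k}\big(B_k(j-1)-B_k(j)\big)=\lambda^{-k}r^{j-1}(aq^{k-j}-b). \tag{4}$$

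Lemma 3 shows that such vectors exist and form a basis. Put $\Delta_0=v_0=0$, $v_j=\Delta_1+\dots+\Delta_j$, and $S_k=\operatorname{conv}(v_0,\dots,v_k)$. Equation (4) says that, on $S_k$, the weighted loss of stage $k$ has its steepest descent in the direction $\Delta_k$.

**Objectives.** Let $\Lambda_i$ be the affine function with $\Lambda_i(v_j)=\phi_i(j)$. Set $\psi_i=\Lambda_i+\frac12\|\cdot\|^2$ on $S_n$, and $\psi_i=+\infty$ elsewhere. The local objectives are the Moreau envelopes

$$F_i(x)=\min_y\Big\{\psi_i(y)+\frac L2\|x-y\|^2\Big\},\qquad L=m^4\lambda^n. \tag{5}$$

Each is nonnegative, $L$-smooth and $\frac L{L+1}$-strongly convex. We take $\mu=\frac12$, so that

$$\kappa=2m^4\lambda^n,\qquad\Gamma\le F^\star\le F(0)\le2/m. \tag{6}$$

## 6 Bias Analysis

### 6.1 Assumptions

**Assumption 1.** *Each $F_i$ is convex, $L$-smooth and bounded below.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

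These assumptions and (1) are in force from now on. No bound on the gradients or on their dissimilarity is needed.

In the upper bounds we subtract constants so that $\inf F_i=0$, and hence $F^\star=\Gamma$. Smoothness then gives $\|\nabla F_i\|^2\le2LF_i$. Thus $\sqrt{F_i}$ is $\sqrt{L/2}$-Lipschitz, and the same holds for $\sqrt F$.

### 6.2 Results

We state the lemmas first and then the main theorems. Lemmas 2–4 and Theorem 2 are proved in Section 7. All other proofs are in the Appendix.

**Lemma 1 (One round).** *Let $h_t=\delta_tm\max_iw_i^t$. Then $c\delta_t\le h_t\le2\delta_t/c$, and for every $z$,*

$$\mathbb E_t\|x^{t+1}-z\|^2\le\|x^t-z\|^2+2h_t\big[F(z)-\theta F(x^t)\big]. \tag{7}$$

A standard argument turns (7) into our benchmark, which does not involve $\kappa$.

**Proposition 3 (Fixed links).** *If $p_i^t$ and $\eta_t$ do not depend on $t$, then $\mathrm{Bias}\le(1/\theta-1)\Gamma$. Under arbitrary dynamics, the same bound holds for the $h_t$-weighted average of the iterates.*

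The next lemma yields all our last-iterate upper bounds under varying links. The term $Y_t$ is needed only for FedPBC.

**Lemma 2 (Envelope).** *Let $\gamma\in[0,1)$. Let $0<H_t\le1/(2L)$ be deterministic, with $\sum_tH_t=\infty$. Suppose that $x^t$ and $Y_t\ge0$ are functions of the links before round $t$, and that for every $z$,*

$$\begin{aligned}\mathbb E_t\big[\|x^{t+1}-z\|^2+Y_{t+1}\big]\le{}&\|x^t-z\|^2+(1-LH_t)Y_t\\&+H_t\big[2\gamma F(z)-(1-\gamma)\langle\nabla F(z),x^t-z\rangle\big].\end{aligned}\tag{8}$$

*Then $\limsup_t\mathbb EF(x^t)\le16(1-\gamma)^{-2}\kappa^\gamma\,\Gamma$.*

The following three lemmas concern the construction of Section 5.

**Lemma 3 (Geometry).** *There are vectors satisfying (4). They obey $\|v_j\|\le C$ and, for all $g\in\mathbb R^n$,*

$$C^{-1}\|g\|^2\le\sum_{j=1}^n(\lambda/r)^j\langle g,\Delta_j\rangle^2\le C\|g\|^2. \tag{9}$$

**Lemma 4 (Subgradients).** *For $0\le k\le n$, there are vectors $g_{i,k}$ such that*

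$$\|g_{i,k}\|^2\le C(\lambda r)^k,\qquad\sum_i\omega_i^kg_{i,k}=-\lambda^k\Delta_k,$$

*and $g_{i,k}+z\in\partial\psi_i(z)$ for every $z\in S_k$.*

**Lemma 5 (Tracking).** *Consider (5) and a round with $\sum_iw_i^t=1$. Let $g_i\in\partial\psi_i(z)$ satisfy $\|g_i\|\le G$, and put $z^+=z-\delta_t\sum_iw_i^tg_i$. Then*

$$\mathbb E_t\|x^{t+1}-z^+\|^2\le\|x^t-z\|^2+2\delta_tG^2/L .$$

**Theorem 1 (Upper bound).** *Under arbitrary dynamics in $[c,1]$, FedAvg satisfies*

$$\mathrm{Bias}\le\frac{100}{c^2}\,\kappa^{\gamma}\,\Gamma,\qquad\gamma=\frac{1-\theta}{1+\theta}.$$

*If every $F_i$ is quadratic, this also holds with $\gamma=\big(\frac{1-\sqrt\theta}{1+\sqrt\theta}\big)^2+\delta L$.*

**Theorem 2 (Lower bound).** *Fix $c\in(0,1)$ and $0<\beta_0<\beta<\nu$. For all large $n$, the instance (5) has the following property. For every $s$, every $x^0$ and all learning rates satisfying (1), there are probabilities $p_i^t\in[c,1]$ such that*

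$$\mathrm{Bias}\ \ge\ \limsup_tF(\mathbb Ex^t)-F^\star\ \ge\ \kappa^{\beta_0}\,\Gamma>0 .$$

To isolate the effect of the links, let $\mathcal B(c,\kappa)$ be the supremum of $\mathrm{Bias}/\Gamma$ over:

- instances with $\Gamma>0$, condition number at most $\kappa$, and $m\ge\log\kappa$;
- learning rates that satisfy (1) and tend to zero;
- dynamics in $[c,1]$.

**Corollary 1 (Sharp exponent).** *For every $c\in(0,1)$,*

$$\lim_{\kappa\to\infty}\frac{\log\mathcal B(c,\kappa)}{\log\kappa}=\frac{1-c}{1+c}.$$

*If the supremum is restricted to quadratics, every limit point of this ratio lies between $\nu^2/33$ and $\big(\frac{1-\sqrt c}{1+\sqrt c}\big)^2$.*

In FedPBC, every client applies $\Phi_i^t$ to its own model $x_i^t$. The active clients then replace their results by their average. Let $W^{(t)}$ be this averaging matrix, and let $\rho=\sup_t\lambda_2(\mathbb E[(W^{(t)})^2])$. By [1, Lemma 3], $1-\rho\ge c^4[1-(1-c)^m]^2/8$.

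**Corollary 2 (Postponed broadcast).** *If $\delta L\le(1-\rho)/8$, the mean $\bar x^t$ of the FedPBC models satisfies*

$$\limsup_t\mathbb EF(\bar x^t)-F^\star\le36\,\kappa^{4\delta L/(1-\rho)}\,\Gamma .$$

**Remark.**

(1) **On the size of the effect.** Take $c=1/2$, many clients and small learning rates. Fixed links cost at most about $\Gamma$. Varying links can cost $\kappa^{1/3-o(1)}\Gamma$, although on quadratics they cost only $O(\kappa^{0.03})\Gamma$.

(2) **On the dynamics.** The hard schedule depends on the learning rates, but not on the realized links. Arbitrary rounds may be inserted before each reset. In particular, all clients can be given the same total link probability in every cycle.

(3) **On remedies.** The large losses are recurring peaks of the current model. A decaying learning rate does not remove them. Averaging the iterates removes the dependence on $\kappa$, and so does FedPBC when $\delta L\lesssim(1-\rho)/\log\kappa$.

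## 7 Proofs of Selected Results

**Proof of Lemma 2.** Define

$$V_t(\tau)=\min_z\Big\{F(z)+\frac{\|x^t-z\|^2+Y_t}{2\tau}\Big\},$$

which is nonincreasing in $\tau$. Fix $\tau\ge1/L$ and let $z$ be the minimizer. Put $P=\|x^t-z\|^2/(2\tau)$ and $Q=Y_t/(2\tau)$, so that $V_t(\tau)=F(z)+P+Q$.

We have $\nabla F(z)=(x^t-z)/\tau$ and $1-LH_t\le1-H_t/\tau$. Hence (8) gives, for every $\tau'>0$,

$$\mathbb E_tV_{t+1}(\tau')\le F(z)+\frac{\tau(P+Q)+H_t[\gamma F(z)-(1-\gamma)P-Q]}{\tau'}. \tag{10}$$

*(a) A fixed parameter.* Take $\tau=\tau'=\bar\tau:=2/((1-\gamma)\mu)$. Strong convexity gives

$$\tfrac{1-\gamma}2P=\frac{\|\nabla F(z)\|^2}{2\mu}\ge F(z)-\Gamma .$$

The bracket in (10) is therefore at most $\Gamma-\frac{1-\gamma}2V_t(\bar\tau)$. Since $\sum_tH_t=\infty$,

$$\limsup_t\mathbb EV_t(\bar\tau)\le\frac{2\Gamma}{1-\gamma}.$$

*(b) A shrinking parameter.* For large $T$, let $\tau_t=1/L+\sum_{k=t}^{T-1}H_k$. Taking $(\tau,\tau')=(\tau_t,\tau_{t+1})$ in (10) yields

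$$\mathbb E_tV_{t+1}(\tau_{t+1})\le(1+\gamma H_t/\tau_{t+1})\,V_t(\tau_t).$$

Let $t_0$ be the last index with $\tau_{t_0}\ge\bar\tau$. Then $t_0\to\infty$ as $T\to\infty$, and $\tau_{t_0}\le\bar\tau+1/(2L)$. Moreover,

$$\sum_{t=t_0}^{T-1}\frac{H_t}{\tau_{t+1}}\le\int_{1/L}^{\tau_{t_0}}\frac{d\tau}{\tau-1/(2L)}\le\log(2L\bar\tau).$$

Thus $\mathbb EV_T(1/L)\le(2L\bar\tau)^\gamma\,\mathbb EV_{t_0}(\bar\tau)$.

*(c) Combining the bounds.* The Lipschitz bound on $\sqrt F$ gives $F(x^T)\le2V_T(1/L)$. Since $2L\bar\tau=4\kappa/(1-\gamma)$, the claim follows. ∎

**Proof of Lemma 3.** Divide row and column $k$ of the matrix (4) by $(\lambda^{-k}r^{k-1})^{1/2}$. The result is the Toeplitz matrix with entries

$$a(\sigma q)^{|k-j|}-b\sigma^{|k-j|}.$$

For $0<u<1$,

$$\sum_{l\in\mathbb Z}u^{|l|}e^{\mathrm ily}=\frac{1+u}{1-u}D_u(y),\qquad D_u(y)=\Big[1+\frac{4u\sin^2(y/2)}{(1-u)^2}\Big]^{-1}.$$

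The function $D_u$ is nonincreasing in $u$. So the symbol of the Toeplitz matrix is at least

$$\Big[a\frac{1+\sigma q}{1-\sigma q}-b\frac{1+\sigma}{1-\sigma}\Big]D_\sigma(y),$$

which is positive by (3). The symbol is continuous and periodic, and does not depend on $n$. The eigenvalues lie between its minimum and maximum, hence in $[C^{-1},C]$.

It follows that (4) is the Gram matrix of a basis, and that (9) holds. Finally, $\|\Delta_j\|^2\le C(r/\lambda)^j$ and $r<\lambda$, so $\|v_j\|\le C$. ∎

**Proof of Lemma 4.** Define the affine function

$$A_k(x)=B_k(k)-\lambda^k\langle\Delta_k,x-v_k\rangle .$$

*(a) $A_k$ supports the weighted loss.* By (4), $A_k(v_j)=B_k(j)$ for $j\le k$. For $j>k\ge1$,

$$A_k(v_j)=B_k(k)-r^{k-1}\sum_{l=1}^{j-k}\lambda^{-l}(aq^l-b).$$

The summands change sign at most once, from positive to negative. Their infinite sum is positive by (3). So all partial sums are nonnegative, and they are bounded by $C$. Consequently,

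$$-Cr^k\le A_k(v_j)\le B_k(k)\le B_k(j)\qquad(j>k). \tag{11}$$

This also holds for $k=0$, where $A_0$ is constant.

*(b) Splitting $A_k$ among the clients.* Fix an integer $M$ with $\epsilon r^M\ge1+\epsilon$. Define affine functions $\ell_{i,k}$ by

$$\ell_{i,k}(v_j)=\begin{cases}\phi_i(j)\,A_k(v_j)/B_k(j),&j\le k+M,\\A_k(v_j)\,\mathbf 1\{i=0\},&j>k+M.\end{cases}$$

Then $\sum_i\omega_i^k\ell_{i,k}=A_k$, and $\ell_{i,k}(v_j)=\phi_i(j)$ for $j\le k$.

We also have $\ell_{i,k}(v_j)\le\phi_i(j)$ for $j>k$. For $j\le k+M$, this follows from (11). For $j>k+M$, it follows from $\phi_i\ge0$ and $A_k(v_j)\le(1+\epsilon)r^k\le\epsilon r^j$.

Thus $\ell_{i,k}\le\Lambda_i$ on $S_n$, with equality on $S_k$. The vectors $g_{i,k}=\nabla\ell_{i,k}$ therefore have the required subgradient property and weighted sum.

*(c) Bounding the norms.* Apply (9) to $g_{i,k}$. All vertex values of $\ell_{i,k}$ are at most $Cr^k$ in absolute value, because $\phi_i(j)\le B_k(j)/c$. So the terms with $j\le k+M+1$ contribute at most $Cr^{2k}(\lambda/r)^k=C(\lambda r)^k$.

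Each later term is either zero or equal to the corresponding term for $\nabla A_k$. By (9), these terms contribute at most $C\lambda^{2k}\|\Delta_k\|^2\le C(\lambda r)^k$. ∎

**Proof of Theorem 2.** The schedule alternates forever between a reset and a pass through stages $1,\dots,n$. By Lemmas 3 and 4, the subgradients $g_{i,k}+z$ on $S_k$ have squared norm at most $C(\lambda r)^k$.

*(a) The reset.* When all links work, round $t$ is a deterministic map. It is $e^{-\delta_t/2}$-Lipschitz, since each $F_i$ is $\frac12$-strongly convex. Group the rounds into blocks with $\sum\delta_t\in[2,3]$.

Because $\sum_ig_{i,0}=0$, Lemma 5 applies with $z=z^+=0$. It shows that a block moves the origin by at most $C/\sqrt L$. A block therefore sends any $x$ to a point of norm at most $\|x\|/e+C/\sqrt L$.

The iterate takes finitely many values when the reset begins. Hence a deterministic number of blocks ensures $\|x^t\|\le C/\sqrt L$.

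*(b) A reference path.* For $k\ge1$, let

$$\zeta_k=\lambda^{-k}\sum_i\omega_i^k\le m\lambda^{-k},\qquad\alpha_k=(1+\zeta_1+\dots+\zeta_k)^{-1},$$

and let $\alpha_0=1$. Note that $\alpha_n\ge1/(Cm)$.

In stage $k$, start the reference point at $\alpha_{k-1}v_{k-1}$. With the subgradients of Lemma 4, the update in Lemma 5 is

$$z^+=(1-\delta_t)z+\delta_t\Delta_k/\zeta_k .$$

Let $\pi$ be the product of the factors $1-\delta_t$ so far in this stage. Then

$$z=\pi\,\alpha_{k-1}v_{k-1}+(1-\pi)\Delta_k/\zeta_k .$$

This equals $\alpha_kv_k$ when $\pi=\alpha_k/\alpha_{k-1}$. End the stage as soon as $\pi\le\alpha_k/\alpha_{k-1}$. Every update then starts on the segment from $\alpha_{k-1}v_{k-1}$ to $\alpha_kv_k$. That segment lies in $S_k$, so Lemma 4 applies throughout.

Since $\delta\le1/L\le\lambda^{-n}$, the stage has

$$\sum\delta_t\le\log(\alpha_{k-1}/\alpha_k)+\delta\le\zeta_k+\delta\le2m\lambda^{-k}.$$

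Its last update overshoots $\alpha_kv_k$ by at most $C\delta(\lambda r)^{k/2}\le C\sqrt{r^k/L}$.

*(c) Tracking the path.* Let $e_k=(\mathbb E\|x^t-\alpha_kv_k\|^2)^{1/2}$ at the end of stage $k$. Part (a) gives $e_0\le C/\sqrt L$. Lemma 5 and the triangle inequality give

$$e_k\le e_{k-1}+C\sqrt{mr^k/L}.$$

Hence $e_n\le C\sqrt{mr^n/L}$.

*(d) The loss after a pass.* At $z=\alpha_nv_n$, we have $\psi_{n+1}(z)\ge\alpha_nr^n$. Insert the subgradient inequality for $g=g_{n+1,n}+z$ into (5). This gives, for every $x$,

$$F_{n+1}(x)\ge\alpha_nr^n-\|g\|\,\|x-z\|-\frac{\|g\|^2}{2L}.$$

Take $x=\mathbb Ex^t$ and use $L=m^4\lambda^n$. For large $n$,

$$mF(\mathbb Ex^t)\ge r^n\big(\alpha_n-Cm^{-3/2}-Cm^{-4}\big)\ge\frac{\lambda^{\beta n}}{Cm}.$$

By (6) and $\beta>\beta_0$, the right side exceeds $2+2\kappa^{\beta_0}$ for large $n$. So after every pass,

$$F(\mathbb Ex^t)-F^\star\ge2\kappa^{\beta_0}/m\ge\kappa^{\beta_0}\Gamma .$$

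Finally, the bias is positive, so Theorem 1 forces $\Gamma>0$. ∎

## 8 Conclusion

Time-varying links can bias FedAvg far more than any fixed links in the same range. For smooth convex objectives, the worst-case amplification is $\kappa^{(1-c)/(1+c)+o(1)}$. It persists as the learning rate vanishes, whereas under postponed broadcast it disappears.

Several questions remain open. We determine the exponent for quadratics only up to an absolute constant factor. Our bounds for general convex objectives match only up to a factor $\kappa^{o(1)}$. The hard dynamics also vary on many time scales, and we do not know how much of the effect appears under measured link patterns.

## Appendix: Proofs

**Proof of Proposition 1.** Drop the index $t$, and let $i\ne j$. Put $G(u)=\prod_{k\ne i,j}(1-p_ku)$ on $[0,1]$. The identity $\frac1{1+N}=\int_0^1(1-u)^N\,du$ gives $w_i=p_i\int_0^1(1-p_ju)G(u)\,du$. Hence

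$$\frac{w_i}{w_j}=\frac{1/p_j-\bar u}{1/p_i-\bar u},\qquad\bar u=\frac{\int_0^1uG(u)\,du}{\int_0^1G(u)\,du}.$$

Both $G(u)$ and $G(u)e^{(m-2)cu}$ are nonincreasing. Reweighting a law by a nonincreasing function cannot increase its mean. Comparison with the uniform and exponential laws therefore gives $\bar u\le\varepsilon_m$. The ratio is at least $c(1-\bar u)$, which proves the first claim.

Now give the clients outside $J$ a common probability $p$. For $i\notin J$ and $j\in J$, the ratio is $(1-\bar u)/(1/p-\bar u)\le p$. It is continuous in $p$ and equals $1$ at $p=1$. So it equals $c$ for some $p\in[c,1]$. ∎

**Proof of Proposition 2.** All feature vectors have squared norm $L$. Hence $\Phi_\xi^t(x)=x-\delta_t'\nabla F_\xi(x)$, where

$$\delta_t'=\frac{1-(1-\eta_tL)^s}L\in[\tfrac{11}{12}\delta_t,\ \delta_t].$$

Let $y(\xi)$ be the residual inside the square in (2), evaluated at $\mathbb Ex^t$. Use the uniform inner product on the cube, so that $F(\mathbb Ex^t)=\Gamma\|y\|^2$. Define $K$ by $K1=0$ and $K\xi^S=\lambda^{\max S}\xi^S$. A round that favors $\{\xi_k=1\}$ maps $y$ to $y-\delta_t'K[(1+\nu\xi_k)y]$.

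Start from $y=1$. Run stage $k$ until $\lambda^k\sum\delta_t'\in[1,2]$, which is possible because $\lambda^k\delta_t'\le1$. During this stage, $y=f+\xi_kg$, where $f$ and $g$ depend only on $\xi_1,\dots,\xi_{k-1}$. They evolve by

$$f^+=f-\delta_t'K(f+\nu g),\qquad g^+=g-\delta_t'\lambda^k(g+\nu f).$$

Initially $g=0$. Write $f_0$ for the initial value of $f$, and $R=\|f_0\|$. We maintain the invariant

$$\langle f_0,Kf_0\rangle\le5\nu^2\lambda^{k-1}R^2,$$

which is trivial for $k=1$.

On functions of the first $k-1$ signs, $\|K\|\le\lambda^{k-1}$, so $\|K\|\sum\delta_t'\le0.01$. Let $A$ be the largest value of $\|f\|$ in the stage. The recursions give $\|g\|\le\nu A$ and $\|f-f_0\|\le0.02A$. Thus $A\le2R$, and

$$\|g\|\le2\nu R,\qquad\|f-f_0\|\le0.04R .$$

At the end of the stage, $-g/\nu$ is a convex combination of the earlier values of $f$, multiplied by a factor of at least $1-e^{-1}$. Therefore $\|g\|\ge0.6\,\nu R$.

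Also, $f=\prod_t(I-\delta_t'K)f_0+u$ with $\|u\|\le0.02\,\nu^2R$. Hence

$$\|f\|^2\ge R^2-2\Big(\sum\delta_t'\Big)\langle f_0,Kf_0\rangle-2R\|u\|\ge(1-0.14\,\nu^2)R^2 .$$

It follows that $\|y\|^2=\|f\|^2+\|g\|^2\ge(1+\nu^2/5)R^2$. The invariant persists, because

$$\langle y,Ky\rangle\le(\sqrt5+0.02)^2\nu^2\lambda^{k-1}R^2+4\nu^2\lambda^kR^2\le5\nu^2\lambda^k\|y\|^2 .$$

After $n$ stages, $\|y\|^2\ge(1+\nu^2/5)^n$.

Rounds with all links active drive $\mathbb Ex^t$ to $0$, and a pass acts nonexpansively on $\mathbb Ex^t$. Repeating the pass after increasingly accurate resets proves the first inequality. The second follows from $\log(1+\nu^2/5)\ge\nu^2\log1.2\ge\nu^2(\log400)/33$. ∎

**Proof of Lemma 1.** The bounds on $h_t$ follow from Proposition 1 and $c\le\sum_iw_i^t\le1$.

A gradient step $y\mapsto y^+$ with $\eta_t\le1/L$ satisfies the standard inequality

$$\|y^+-z\|^2\le\|y-z\|^2+2\eta_t[F_i(z)-F_i(y^+)].$$

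Convexity gives $F_i(y^+)\ge F_i(y)-\eta_t\|\nabla F_i(y)\|^2\ge(1-2\eta_tL)F_i(y)$. Summing over the $s$ steps,

$$\|\Phi_i^t(x)-z\|^2\le\|x-z\|^2+2\delta_t\big[F_i(z)-(1-2\delta L)F_i(x)\big]. \tag{12}$$

By Jensen's inequality,

$$\mathbb E_t\|x^{t+1}-z\|^2-\|x^t-z\|^2\le\sum_iw_i^t\big(\|\Phi_i^t(x^t)-z\|^2-\|x^t-z\|^2\big). \tag{13}$$

Insert (12), and use $F_i\ge0$ together with $c(1-\varepsilon_m)h_t\le m\delta_tw_i^t\le h_t$. ∎

**Proof of Proposition 3.** Summing (7) with $z=x^\star$ gives

$$\theta\sum_{t<T}h_t\,\mathbb EF(x^t)\le\Gamma\sum_{t<T}h_t+\tfrac12\|x^0-x^\star\|^2 .$$

Convexity now proves the claim about averaged iterates. For fixed links and a fixed learning rate, it remains to show that $\mathbb EF(x^t)$ converges.

Apply cocoercivity to the first local step and nonexpansiveness to the others. This gives

$$\|\Phi_i(x)-\Phi_i(y)\|^2\le\|x-y\|^2-\eta\langle\nabla F_i(x)-\nabla F_i(y),x-y\rangle .$$

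So two runs with the same links contract in mean square by the factor $1-\eta\mu m\min_iw_i<1$. The law of $x^t$ therefore converges in the 2-Wasserstein metric. Since $F$ is continuous with quadratic growth, $\mathbb EF(x^t)$ converges. ∎

**Proof of Lemma 5.** For any $y$, the vector $u=\nabla F_i(y)$ belongs to $\partial\psi_i(y-u/L)$. Monotonicity of $\partial\psi_i$ gives

$$\langle u-g_i,y-z\rangle\ge\frac{\langle u-g_i,u\rangle}L\ge\frac{\|u\|^2-G^2}{2L}.$$

Let $\bar u_i$ be the mean of the $s$ local gradients of client $i$, and let $U_i^2$ be the mean of their squared norms. Every local iterate is within $\delta_tU_i$ of $x^t$. Averaging the last inequality over the local steps yields

$$\langle\bar u_i-g_i,x^t-z\rangle\ge\frac{U_i^2-G^2}{2L}-\delta_tU_i(U_i+G).$$

Now expand the squared norm of

$$x^{t+1}-z^+=x^t-z-\delta_t\Big(\frac1{|\mathcal A^t|}\sum_{i\in\mathcal A^t}\bar u_i-\sum_iw_i^tg_i\Big).$$

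The vector in parentheses has second moment at most $2\sum_iw_i^t(U_i^2+G^2)$. So the expected increase in squared distance is at most

$$\sum_iw_i^t\Big[\frac{\delta_t}L(G^2-U_i^2)+\delta_t^2(5U_i^2+3G^2)\Big].$$

This is at most $2\delta_tG^2/L$, because $\delta_t\le1/(5L)$. ∎

**Proof of Theorem 1.**

*(a) Convex objectives.* Insert $F(x^t)\ge F(z)+\langle\nabla F(z),x^t-z\rangle$ into (7). This gives (8) with

$$Y_t=0,\qquad H_t=(1+\theta)h_t\le\frac1{3L},\qquad\gamma=\frac{1-\theta}{1+\theta}.$$

Since $1-\gamma\ge\theta\ge5c/12$, Lemma 2 gives the claim.

*(b) Quadratic objectives.* Center the coordinates at a minimizer of $F_i$ and diagonalize its Hessian. Consider one coordinate, with eigenvalue $\ell>0$. Write $x,z$ for the corresponding scalar components of $x^t,z$.

The map $\Phi_i^t$ multiplies this coordinate by $\pi=(1-\eta_t\ell)^s\ge1-\delta L$. Moreover, $(1-\delta L)\delta_t\ell\le1-\pi\le\delta_t\ell$. The contribution of the coordinate to (13) is

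$$-\frac{2h_t\ell}m\,\omega\Big(\frac{1+\pi}2x^2-xz\Big),\qquad\omega=\frac{mw_i^t(1-\pi)}{h_t\ell}\in[\theta,1].$$

Let $R=(1+\sqrt\theta)^2/(4(1-\delta L))$. The quadratic form

$$\omega(1-\delta L)x^2-(\omega+\sqrt\theta)xz+Rz^2$$

has discriminant $(\omega-\theta)(\omega-1)\le0$, so it is nonnegative. The contribution is therefore at most

$$\frac{2h_t\ell}m\big[(R-\sqrt\theta)z^2-\sqrt\theta\,z(x-z)\big].$$

Coordinates with $\ell=0$ contribute nothing. Summing over coordinates and clients gives (8) with $Y_t=0$, $H_t=2Rh_t\le1/(2L)$, and

$$\gamma=1-\frac{\sqrt\theta}R\le\Big(\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big)^2+\delta L .$$

Since $1-\gamma\ge\frac{11}{12}\sqrt\theta$, Lemma 2 again gives the claim. ∎

**Proof of Corollary 1.** If $\eta_t\to0$, the proof of Theorem 1 can be started at a late round, with $\delta L$ arbitrarily small. The theorem thus holds with $\theta=c(1-\varepsilon_m)$ and without the term $\delta L$. For $m\ge\log\kappa$, this $\theta$ tends to $c$ as $\kappa\to\infty$. Both upper bounds follow.

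For the lower bounds, take the largest $n$ with $2(n+2)^4\lambda^n\le\kappa$ in Theorem 2, or with $400^n\le\kappa$ in Proposition 2. In both cases $m\ge\log\kappa$ for large $\kappa$; the first case uses $\lambda<2$. Consecutive thresholds have bounded ratios, so the rounding does not affect the exponents. Finally, let $\beta_0\uparrow\nu$. ∎

**Proof of Corollary 2.** Put $g=1-\rho$ and $\Xi_t=\frac1m\sum_i\|x_i^t-\bar x^t\|^2$. Let $\Xi_t^\star$ be the same quantity after the local steps of round $t$. Averaging preserves the mean and gives $\mathbb E_t\Xi_{t+1}\le\rho\,\Xi_t^\star$. Hence $Y_t=(1+g)\Xi_t$ satisfies $\mathbb E_tY_{t+1}\le\Xi_t^\star$.

Let $u=2\delta L/g\le1/4$. The Lipschitz bound on $\sqrt{F_i}$ and Young's inequality give

$$F_i(x_i^t)\ge(1-u)F_i(\bar x^t)-\frac L{2u}\|x_i^t-\bar x^t\|^2 .$$

Apply (12) at $x=x_i^t$ and average over the clients. With $\theta'=1-4\delta L/g\ge1/2$, we obtain

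$$\|\bar x^{t+1}-z\|^2+\Xi_t^\star\le\|\bar x^t-z\|^2+(1+g/2)\Xi_t+2\delta_t\big[F(z)-\theta'F(\bar x^t)\big].$$

Set $H_t=(1+\theta')\delta_t$. Then $LH_t\le g/4$, so $(1+g/2)\Xi_t\le(1-LH_t)Y_t$. As in part (a) of the proof of Theorem 1, condition (8) holds for $\bar x^t$ with

$$\gamma=\frac{1-\theta'}{1+\theta'}\le\min\Big\{\frac13,\frac{4\delta L}g\Big\}.$$

Lemma 2 completes the proof. ∎
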